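# ENFORCING THE CLIQUE OR CUT INEQUALITIES OF THE EDGE-WEIGHTED CLIQUE PROBLEM IS AT LEAST AS HARD AS APPROXIMATING SHORTEST LATTICE VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of cutting planes that is hard to separate may still be implied by a tractable relaxation. We ask which of the standard classes for the $b$-clique polytope $CP_b^n$ have this property.

For every integer $t\ge 3$, we reduce the approximation of the shortest vector length of an $m$-dimensional lattice within a factor $t\sqrt m$ to the following task: distinguish the points of $CP^n_{n/2}$ from points that violate a clique inequality by at least $1/8-1/t^2$. The same holds for the cut inequalities and the lifted $i$-clique inequalities. The semidefinite relaxation excludes all violations above $1/8$. So if the lattice problem is intractable for every constant $t$, no polynomial-time relaxation guarantees a smaller constant.

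We also reduce the lattice problem with $t=3$ to the edge-weighted clique problem, and to unweighted max-cut, on instances whose linear relaxation with clique inequalities is exact. In contrast, and without any assumption, a Lagrangian relaxation of polynomial size implies all tree inequalities.

*Key words and phrases.* clique polytope, Boolean quadric polytope, cut polytope, separation, Lagrangian relaxation, shortest vector problem.

## 1. Introduction

Let the nodes and edges of the complete graph $K_n=(V,E)$ carry weights $d_i$ and $c_e$. The problem $(WCP_b)$ asks for a clique with at most $b$ nodes and maximum total weight. Its polytope is the $b$-clique polytope $CP_b^n$. For $b=n$ this is the Boolean quadric polytope $QP^n$ of Padberg [1989], a linear image of the cut polytope.

The cutting planes for $(WCP_b)$ come in classes of exponential size. Hunting, Faigle and Kern [2001] use such classes inside a Lagrangian relaxation, in the manner of Lucena [1992]. They show that tree inequalities, which are NP-hard to separate in general, are easy to separate at Lagrangian solutions, and they anticipate a similar treatment of the clique and cut inequalities. Cutting off Lagrangian solutions, however, need not produce the bound that the whole class would give. This raises the question studied here: *for which classes can any polynomial-time method reach that bound?*

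Hardness of separation does not decide the question. The clique constraints of the stable set polytope are NP-hard to separate, yet the theta body implies all of them and is tractable (Grötschel *et al.* [1988]). For this reason, the hardness results of Avis and Grishukhin [1993] on hypermetric inequalities of given gonality, and of Wei *et al.* [2026] on quadratic split inequalities, leave our question open.

The closest earlier result is due to Lee *et al.* [2015]. Their proof shows that no semidefinite relaxation of $QP^n$ of polynomial size implies all clique inequalities. This excludes one kind of algorithm only. The matching polytope shows that a class can be tractable without having a small linear formulation (Rothvoss [2017]).

We answer the question for every exponential class displayed by Hunting *et al.* For the tree inequalities the answer is positive. For the others it is negative, provided that the length of a shortest vector in an $m$-dimensional lattice cannot be approximated within $3\sqrt m$ in polynomial time. This is weaker than the usual worst-case assumption of lattice cryptography, which concerns factors at least linear in $m$ (*cf.* Regev [2009]). An NP-hardness proof is not available here, since it would imply NP = coNP (Remark 4.1).

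Under this assumption we prove two statements.

- No polynomially separable class of valid inequalities implies the clique inequalities, or the cut inequalities, or the lifted $i$-clique inequalities. If the assumption holds for all factors $O(\sqrt m)$, then the largest violation permitted by the basic semidefinite relaxation, namely $1/8$, is the best constant that any tractable relaxation can guarantee (Theorem 4.1 and Corollary 4.1).
- No polynomial-time algorithm computes a valid bound that is always as good as the linear programming bound of one of these classes. Indeed, the optimum is hard to compute even when it is promised to equal that bound (Theorem 4.2). The same is true of unweighted max-cut with triangle and odd clique inequalities (Corollary 4.2).

Section 2 fixes the inequalities and the lattice problem. In Section 3, we turn a lattice into a vector and a matrix that either are the first two moments of a bounded integer random vector, or fail to be so for a simple arithmetic reason. Section 4 uses this alternative twice. The random vector first describes a random clique and then a random cutting plane. Section 5 treats the tree inequalities by applying a construction of Fiorini *et al.* [2017] to the Lagrangian relaxation of Hunting *et al.*

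## 2. The b-clique polytope and its relaxations

$CP_b^n$ is the convex hull of the node and edge incidence vectors $p=(x,y)$ of the cliques with at most $b$ nodes. For $S\subseteq V$ we write $x(S)=\sum_{i\in S}x_i$ and $y(S)=\sum_{\{i,j\}\subseteq S}y_{ij}$. The polytope satisfies the *trivial inequalities*

$$y_{ij}\ge 0,\qquad y_{ij}\le x_i,\qquad x_i+x_j-y_{ij}\le 1 \qquad (i\ne j), \tag{1}$$

and the cardinality and star inequalities

$$x(V)\le b,\qquad \sum_{j\neq i}y_{ij}\le (b-1)x_i\quad (i\in V). \tag{2}$$

We consider four further classes of valid inequalities. The *clique inequalities* (Padberg [1989]) are

$$\alpha x(S)-y(S)\le \frac{\alpha(\alpha+1)}2\qquad (1\le\alpha\le |S|-2). \tag{3}$$

The *cut inequalities* (Padberg [1989]) are, for disjoint $S,T$ with $|S|\ge1$ and $|T|\ge 2$,

$$\sum_{i\in S,\,j\in T}y_{ij}-y(S)-y(T)-x(S)\le 0. \tag{4}$$

The *lifted $i$-clique inequalities* (Hunting *et al.* [2001]) are, for $i\in S$ and $2\le\alpha\le\min\{b-1,|S|-2\}$,

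$$\alpha\sum_{j\in S\setminus i}y_{ij}-y(S)-\frac{\alpha(\alpha-1)}2x_i\le 0. \tag{5}$$

In (3) and (5), $\alpha$ is an integer. The *tree inequalities* (Johnson *et al.* [1993]) are, for a tree $T$ with $b+1$ nodes,

$$\sum_{e\in E(T)}y_e\le\sum_{i\in V(T)}(\deg_T(i)-1)x_i. \tag{6}$$

The *violation* of an inequality is its left side minus its right side, in the scaling shown. For a class $\mathcal K$, let $LP_b^n(\mathcal K)$ be the polytope defined by (1), (2) and $\mathcal K$.

The generalized clique inequalities and the $(\alpha,\beta)$-inequalities listed by Hunting *et al.* contain (3) and (4), respectively. Our negative results therefore cover them too.

### 2.1. Relationship with quadratic functions

A quadratic function on $\{0,1\}^n$ has a unique expression $g=g_0+\sum g_ix_i+\sum_{i<j}g_{ij}x_ix_j$. Let $\|g\|$ be the sum of the absolute values of these coefficients. For any point $p=(x,y)$, put

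$$g[p]=g_0+\sum_i g_ix_i+\sum_{i<j}g_{ij}y_{ij}.$$

If $\ell$ is an affine function with integer coefficients, then $\binom{\ell}{2}=\ell(\ell-1)/2$ is a nonnegative integer on $\{0,1\}^n$. So $\binom\ell2[p]\ge0$ is valid for $QP^n$ (Boros and Hammer [1993]). Expanding with $x_i^2=x_i$ shows that the slacks of (3), (4) and (5) are exactly $\binom\ell2[p]$ for

$$\ell=x(S)-\alpha,\qquad \ell=x(T)-x(S),\qquad \ell=x(S\setminus i)-(\alpha-1)x_i, \tag{7}$$

respectively. The next fact is well known.

**Proposition 2.1.** *There is a polynomial-time test that accepts every rational point of $QP^n$ and rejects every rational point that violates one of (3)–(5) by more than $1/8$.*

*Proof.* Accept $p$ if the quadratic form $\ell\mapsto\ell^2[p]$ on the real affine functions is positive semidefinite. This holds on $QP^n$, and it implies $\binom\ell2[p]=\frac12(\ell-\frac12)^2[p]-\frac18\ge-\frac18$. □

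### 2.2. The lattice problem

Fix an integer $t\ge3$. An instance of $(SVP_t)$ consists of a nonsingular matrix $B\in\mathbb Z^{m\times m}$ and a positive integer $r$. Let $\lambda$ be the Euclidean length of a shortest nonzero vector of $B\mathbb Z^m$. We call the instance *short* if $\lambda\le r$, and *long* if $\lambda>t\sqrt m\,r$. The task is to tell which holds, given that one of the two does. This problem is usually denoted $\mathrm{GapSVP}_{t\sqrt m}$.

All our reductions are deterministic. A number is called *small* if its absolute value is bounded by a polynomial in $t$ and the encoding length of $(B,r)$.

## 3. Integer vectors with prescribed moments

The link between the inequalities $\binom\ell2[p]\ge 0$ and lattices is classical (see Deza and Laurent [1997]). The use of random dual lattice vectors to certify that lattice vectors are long goes back to Banaszczyk [1993] and to Aharonov and Regev [2005], who work with Gaussian densities. We need exact moments and therefore take a band-limited density, as in the quantization theorem of Widrow [1956].

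Fix a smooth, real, even function $\psi$ with compact support in $(-\frac12,\frac12)$ such that $\int\psi^2=1$ and $\int(\psi')^2=4\pi^2$. To obtain one, approximate $\sqrt2\cos\pi s$ on this interval, for which the two integrals are $1$ and $\pi^2$, and then compress and renormalize.

Let $\varphi=\hat\psi^{\,2}$, where $\hat\psi(\xi)=\int\psi(s)e^{-2\pi i s\xi}ds$. By Plancherel's theorem, $\varphi$ is a probability density with mean $0$ and variance $1$. It is a Schwartz function, and $\hat\varphi=\psi*\psi$ has compact support in $(-1,1)$.

**Lemma 3.1.** *Let $A\in\mathbb Q^{k\times\nu}$ have rank $k$, and let $\mu\in\mathbb R^\nu$. Assume that*

$$a\in\mathbb Z^\nu,\ \|Aa\|_\infty<1\quad\Longrightarrow\quad Aa=0\ \text{ and }\ \mu^Ta\in\mathbb Z. \tag{8}$$

*Then some random vector $U\in\mathbb Z^\nu$ has the same moments of all orders as $\mu+A^T\xi$, where $\xi_1,\dots,\xi_k$ are independent with density $\varphi$. In particular, $U$ has mean $\mu$ and covariance matrix $A^TA$.*

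*Proof.* The group $\Gamma=A\mathbb Z^\nu$ is a lattice of full rank in $\mathbb R^k$. Let $\Gamma^*$ be its dual. By (8), the map $Aa\mapsto-\mu^Ta$ is a well-defined homomorphism $\Gamma\to\mathbb R/\mathbb Z$. Lifting its values on a basis of $\Gamma$, we find $\theta\in\mathbb R^k$ with $\theta^TAa+\mu^Ta\in\mathbb Z$ for all $a\in\mathbb Z^\nu$. Hence $\mu+A^Tw$ is integral for every $w\in\theta+\Gamma^*$.

Put $\Phi(w)=\prod_i\varphi(w_i)$, and let $h$ be a polynomial. The Fourier transform of $h\Phi$ is a linear combination of derivatives of $\hat\Phi$, so it vanishes outside $(-1,1)^k$. By (8), this cube contains no nonzero point of $\Gamma$. Poisson summation gives

$$\det(\Gamma^*)\sum_{w\in\theta+\Gamma^*}h(w)\Phi(w)=\sum_{v\in\Gamma}\widehat{h\Phi}(v)\,e^{2\pi i v^T\theta}=\int h\Phi .$$

The case $h=1$ shows that the numbers $\det(\Gamma^*)\Phi(w)$ form a probability distribution on $\theta+\Gamma^*$. The general case shows that it has the moments of $\xi$. Draw $w$ from this distribution and set $U=\mu+A^Tw$. □

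We next encode a lattice by a matrix with bounded entries. The use of an odd coefficient of a shortest vector is taken from Goldreich *et al.* [1999].

**Lemma 3.2.** *From an instance of $(SVP_t)$ one can compute in polynomial time a rational matrix $A$ with $\nu$ columns, independent rows and entries in $[-2,2]$, and a vector $\mu\in\{0,\frac12\}^\nu$, such that:*

(i) *If the instance is short, some $a\in\mathbb Z^\nu$ satisfies $\|a\|_\infty\le\nu$, $\mu^Ta=\frac12$ and $\|Aa\|_2\le1/t$.*

(ii) *If the instance is long, then (8) holds.*

*Proof.* By Cramer's rule there is a small $L$ such that $\|B^{-1}v\|_\infty<2^L$ whenever $\|v\|_2\le r$. For $1\le i,j\le m$, introduce *digit variables* $\zeta_{jl}$, $\eta_{il}$ and the linear forms

$$\zeta_j=\sum_{0\le l<L}2^l\zeta_{jl},\qquad \eta_i=\sum_{0\le l\le\log_2r}2^l\eta_{il},\qquad C_i=\eta_i-\sum_jB_{ij}\zeta_j .$$

Expand the absolute value of each coefficient of $C_i$ in binary. This gives $C_i=\sum_{l=0}^{J-1}2^lC_{il}$, where $J$ is small and the forms $C_{il}$ have coefficients in $\{0,\pm1\}$. Introduce *carry variables* $\kappa_{il}$ for $0<l<J$, put $\kappa_{i0}=\kappa_{iJ}=0$, and let

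$$R_{il}=C_{il}+\kappa_{il}-2\kappa_{i,l+1}\qquad(0\le l<J).$$

Then $\sum_l2^lR_{il}=C_i$. Let $A_0$ be the matrix whose rows are the forms $R_{il}$ and $\eta_i/(tr)$. Its entries lie in $[-2,2]$.

Consider a vanishing linear combination of these rows. The carry columns force the coefficient of $R_{il}$ to have the form $2^l\gamma_i$. The $\zeta$-columns then give $\gamma^TB=0$, so $\gamma=0$. The remaining rows are nonzero and have disjoint supports. Thus the rows of $A_0$ are independent.

Let $A$ be block diagonal with $m$ copies of $A_0$. For each $j$, let $\mu$ equal $\frac12$ at the variable $\zeta_{j0}$ of the $j$-th copy. Let all other entries of $\mu$ be $0$.

(i) Let $v=B\zeta$ be a shortest nonzero lattice vector. Some $\zeta_j$ is odd, since otherwise $v/2$ would be in the lattice. Replacing $v$ by $-v$ if necessary, we may assume $\zeta_j>0$. Set all copies other than the $j$-th to zero. In the $j$-th copy, represent $\zeta$ and $\eta=v$ in binary, giving each digit the sign of its number. Then $\zeta_{j0}=1$ and all $C_i$ vanish. Put

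$$\kappa_{il}=\sum_{s<l}2^{s-l}C_{is}=-\sum_{s\ge l}2^{s-l}C_{is}.$$

The second expression is an integer. The first has absolute value at most $\max_s|C_{is}|\le\nu$. All $R_{il}$ vanish, so $\|Aa\|_2=\|v\|_2/(tr)\le1/t$.

(ii) Let $a$ be integral with $\|Aa\|_\infty<1$, and consider any copy. The integers $R_{il}$ vanish, so $\eta=B\zeta$. Also $\|\eta\|_2<t\sqrt m\,r$. Hence $\eta=0$ and $\zeta=0$, and every $\zeta_{j0}$ is even. Therefore $Aa=0$ and $\mu^Ta\in\mathbb Z$. □

The random vector of Lemma 3.1 is unbounded. The following lemma will repair the error caused by truncating it.

**Lemma 3.3.** *Let $g\in\mathbb R^\nu$, and let $G$ be a symmetric matrix with $\operatorname{tr}G\le1$ and $G_{ii}\ge|g_i|+\sum_{j\ne i}|G_{ij}|$ for all $i$. Then some random vector $Z\in\{0,\pm1\}^\nu$ has $\mathbb EZ=g$ and $\mathbb EZZ^T=G$.*

*Proof.* Let $e_i$ be the unit vectors. For $i<j$, give mass $|G_{ij}|/2$ to each of $\pm(e_i+\operatorname{sgn}(G_{ij})e_j)$. Give mass $|g_i|$ to $\operatorname{sgn}(g_i)e_i$. Divide the further mass $G_{ii}-|g_i|-\sum_{j\ne i}|G_{ij}|$ equally between $e_i$ and $-e_i$. The moments are now as required, and the total mass is at most $\operatorname{tr}G$. Put the remaining mass at the origin. □

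**Theorem 3.1.** ("Moment Theorem"). *From an instance of $(SVP_t)$ one can compute in polynomial time small positive integers $N,M,D$, a vector $\bar\mu\in\mathbb Q^N$ and a symmetric matrix $W\in\mathbb Q^{N\times N}$ with the following properties. The entries of $D\bar\mu$ and $DW$ are small integers, and for*

$$q(a)=a^TWa-\bar\mu^Ta$$

*we have:*

(i) *If the instance is short, then $q(a)\le-\frac14+\frac2{t^2}$ for some $a\in\{0,1\}^N$.*

(ii) *If the instance is long, then some random vector $U\in\mathbb Z^N$ with $\|U\|_\infty\le M$ and $\sum_jU_j=0$ has $\mathbb EU=\bar\mu$ and $\mathbb EUU^T=W$. In particular,*

$$q(a)=2\,\mathbb E\binom{U^Ta}{2}\qquad\text{for all }a. \tag{9}$$

*Proof.* Take $A$, $\mu$ and $\nu$ from Lemma 3.2, and put $D=20\nu^4t^2$. Obtain $\Sigma$ from $A^TA$ by rounding each entry down to a multiple of $1/D$ and then adding $(4\nu/D)I$.

Let $N=2\nu^2$. Let $\Omega$ be the $N\times\nu$ matrix that contains each of the rows $e_j^T$ and $-e_j^T$ exactly $\nu$ times. Define

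$$\bar\mu=\Omega\mu,\qquad W=\Omega(\Sigma+\mu\mu^T)\Omega^T .$$

The entries of $A^TA$ are at most $4\nu$ in absolute value, and $4$ divides $D$. So $D\bar\mu$ and $DW$ have small integer entries. The number $M$ is chosen below and depends only on $\nu$ and $t$.

(i) The vector $a'$ given by Lemma 3.2(i) satisfies

$$a'^T\Sigma a'\le\frac1{t^2}+\frac{\|a'\|_1^2+4\nu\|a'\|_2^2}{D}\le\frac1{t^2}+\frac{5\nu^4}D\le\frac2{t^2}.$$

Since $\|a'\|_\infty\le\nu$, we have $a'=\Omega^Ta$ for some $a\in\{0,1\}^N$. Then $q(a)=a'^T\Sigma a'+\frac14-\frac12$.

(ii) Let $U^0$ be the random vector of Lemma 3.1. The matrix $A$ has at most $\nu$ rows and entries in $[-2,2]$. By Minkowski's inequality, $\mathbb E(U^0_j)^4\le c\nu^4$ for an absolute constant $c$. So $X=\|U^0\|_\infty$ satisfies $\mathbb EX^4\le c\nu^5$.

Choose a small positive integer $M_0$ with $\varepsilon:=c\nu^5/M_0^2\le1/(3D)$, and put $M=M_0+1$. Let $U^1=U^0$ if $X\le M_0$, and $U^1=0$ otherwise. Since $\mathbb E[X^2\mathbf 1_{X>M_0}]\le\varepsilon$, this changes each first and second moment by at most $\varepsilon$. As $|\mu_j|\le\frac12$, it changes each covariance by at most $2\varepsilon+\varepsilon^2\le1/D$.

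Put

$$g=\mu-\mathbb EU^1,\qquad G=\Sigma-\operatorname{Cov}(U^1)+gg^T .$$

Then $|g_i|\le1/D$, and the entries of $G-(4\nu/D)I$ are at most $3/D$ in absolute value. Hence

$$G_{ii}\ge\frac{4\nu-3}D\ge\frac{3\nu-2}D\ge|g_i|+\sum_{j\ne i}|G_{ij}|,\qquad \operatorname{tr}G\le\frac{7\nu^2}D\le1 .$$

Take $Z$ from Lemma 3.3, independent of $U^1$. The integer vector $U^1+Z$ has mean $\mu$, covariance matrix $\Sigma$, and entries in $[-M,M]$. The columns of $\Omega$ sum to zero, so $U=\Omega(U^1+Z)$ has all the stated properties. □

## 4. Clique and cut inequalities

Both $U$ and $a$ are integer vectors in (9), and either may be read as the coefficient vector of an inequality. The two readings give our two hardness theorems.

### 4.1. Testing a point

**Theorem 4.1.** *Let $t\ge3$. From an instance of $(SVP_t)$ one can compute in polynomial time an even number $n$ and a rational point $p$, with small numerators and denominators, such that for $b=n/2$:*

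(i) *If the instance is short, then $p$ violates a clique inequality, a cut inequality and a lifted $i$-clique inequality, each by at least $\frac18-\frac1{t^2}$.*

(ii) *If the instance is long, then $p\in CP_b^n$.*

*Proof.* Apply Theorem 3.1. Let $V$ consist of blocks $V_1,\dots,V_N$ with $2M$ nodes each, and of two further sets $V^+$ and $V^-$ with $MN$ nodes each. Thus $n=4MN$ and $b=2MN$.

For an integer vector $u\in[-M,M]^N$, form a random clique $X_u$ as follows. Take all of $V^+$ and nothing from $V^-$. Independently for each $j$, take a uniformly random subset of $V_j$ of size $M+u_j$. Then $|X_u|=b+\sum_ju_j$.

Let $p(u)$ be the expected incidence vector of $X_u$. Its node coordinates are $1$ on $V^+$, $0$ on $V^-$, and $(M+u_j)/(2M)$ on $V_j$. An edge inside $V_j$ has coordinate

$$\frac{(M+u_j)(M+u_j-1)}{2M(2M-1)},$$

and every other edge has $y_{vw}=x_vx_w$. So each coordinate of $p(u)$ is a polynomial of degree at most two in $u$. Define $p$ by replacing each monomial $u_j$ with $\bar\mu_j$, and each monomial $u_iu_j$ (including $i=j$) with $W_{ij}$.

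If the instance is long, then $p=\mathbb E\,p(U)$, and $X_U$ always has exactly $b$ nodes. This proves (ii).

If the instance is short, take $a$ from Theorem 3.1(i). Since $q(a)<0$, we have $a\neq0$. Put $\alpha=M\sum_ja_j$. Let $S$ consist of one node of $V^-$ and all blocks $V_j$ with $a_j=1$, so that $|S|=2\alpha+1$. Choose $S'\subseteq V^+$ with $|S'|=\alpha$, and a node $i\in V^+$. By (7), the functions

$$x(S)-\alpha,\qquad x(S)-x(S'),\qquad x(S)-\alpha x_i$$

define inequalities of the three classes. The third has node set $S\cup\{i\}$ and parameter $\alpha+1$, which is admissible because $2\le\alpha+1\le\min\{b-1,2\alpha\}$.

Let $\ell$ be any of these functions. It takes the value $a^Tu$ on every outcome of $X_u$. Thus

$$\binom\ell2[p(u)]=\binom{a^Tu}2$$

for all integer $u\in[-M,M]^N$. Both sides have degree at most two, and each variable takes at least three values, so this is an identity of polynomials. Substituting $\bar\mu$ and $W$ yields

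$$\binom\ell2[p]=\frac{q(a)}2\le-\frac18+\frac1{t^2}. \qquad\square$$

**Corollary 4.1.** *Let $\mathcal K$ be one of the classes (3)–(5), and let $0\le\delta<\frac18$. Suppose that there are sets $P^n\supseteq CP^n_{n/2}$, for all even $n$, whose membership problem is solvable in polynomial time and whose points violate no inequality of $\mathcal K$ by more than $\delta$. Then $(SVP_t)$ is solvable in polynomial time for every fixed integer $t$ with $1/t^2<\frac18-\delta$.*

*Proof.* Test whether the point of Theorem 4.1 belongs to $P^n$. □

The sets $P^n$ need not be convex, and they may be relaxations of the larger polytope $QP^n$. For $\delta=0$, we see that a polynomially separable class of valid inequalities implying $\mathcal K$ would solve $(SVP_3)$. By Proposition 2.1, sets as in the corollary do exist for $\delta=\frac18$.

### 4.2. Computing a bound

An algorithm might produce good bounds without providing any membership test. The next theorem covers such algorithms, including all Lagrangian schemes that run in polynomial time.

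**Theorem 4.2.** *Let $\mathcal K$ be one of the classes (3)–(5). From an instance of $(SVP_3)$ one can compute in polynomial time an integer $\tau$ and an instance of $(WCP_b)$, with $b=n/2$ and small positive integer weights, such that the maxima over $CP_b^n$ and over $LP_b^n(\mathcal K)$*

(i) *both equal $\tau+1$ if the lattice instance is short;*

(ii) *both equal $\tau$ if it is long.*

Thus any number between the optimum and the bound given by $\mathcal K$ decides the lattice instance.

Call a quadratic function of binary variables *$H$-certified* if it is a nonnegative combination of functions $\binom\ell2$, where all coefficients of each $\ell$, including the constant, are integers in $[-H,H]$. We prove two lemmas. The first uses the product penalty of Rosenberg [1975].

**Lemma 4.1.** *From an instance of $(SVP_3)$ one can compute in polynomial time a small integer $H$ and a quadratic function $g$ with small integer coefficients such that the following holds. Put $\beta=1$ if the instance is short, and $\beta=0$ if it is long. Then $g+\beta$ is $H$-certified and vanishes at some binary point.*

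*Proof.* Apply Theorem 3.1 with $t=3$. On $\{0,1\}^N$, write

$$f(z):=Dq(z)=\sum_if_iz_i+\sum_{i<j}f_{ij}z_iz_j .$$

The coefficients are small integers. Put $H=\max\{M,\|f\|\}$. With new binary variables $w_{ij}$ and $\sigma_1,\dots,\sigma_H$, define

$$\ell_0=\sum_if_iz_i+\sum_{i<j}f_{ij}w_{ij}+\sum_s\sigma_s,$$

$$\rho_{ij}=\binom{z_i+z_j-w_{ij}}2,\qquad \rho'_{ij}=\binom{z_i-w_{ij}}2+\binom{z_j-w_{ij}}2,$$

$$g=\ell_0^2+\sum_{i<j}|f_{ij}|(\rho_{ij}+\rho'_{ij})-\sigma_1 .$$

Expanding gives $\rho'_{ij}-\rho_{ij}=w_{ij}-z_iz_j$. Both $\rho_{ij}$ and $\rho'_{ij}$ vanish when $w_{ij}=z_iz_j$.

Suppose that the instance is short. We have $\ell_0^2=\binom{\ell_0}2+\binom{-\ell_0}2$ and $1-\sigma_1=\binom{\sigma_1-1}2$, so $g+1$ is $H$-certified. Some binary $z$ has $-H\le f(z)\le-1$. Set $w_{ij}=z_iz_j$, and set exactly the first $-f(z)$ variables $\sigma_s$ to $1$. Then $\ell_0=0$ and $g=-1$.

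Suppose that the instance is long. By (9), $f$ is $H$-certified. From $\ell_0^2=2\binom{\ell_0}2+\ell_0$ we obtain

$$g=2\binom{\ell_0}2+f+\sum_{s\ge2}\sigma_s+\sum_{i<j}\Big((|f_{ij}|-f_{ij})\rho_{ij}+(|f_{ij}|+f_{ij})\rho'_{ij}\Big).$$

Since $\sigma_s=\binom{-\sigma_s}2$, the function $g$ is $H$-certified. It vanishes at the origin. □

The second lemma shows that each of our three classes can simulate an arbitrary certificate, without knowing it in advance.

**Lemma 4.2.** *Let $\mathcal K$ be one of the classes (3)–(5). Let $g$ be a quadratic function of $k\ge1$ binary variables with integer coefficients, and let $H$ be a positive integer. One can construct an even number $n$ and a quadratic function $\tilde g$ on $\{0,1\}^n$ with integer coefficients such that:*

(i) *Every value of $g$ is taken by $\tilde g$ at a binary point with exactly $b=n/2$ ones.*

(ii) *If $\beta\in\{0,1\}$ and $g+\beta$ is $H$-certified, then $\tilde g[p]\ge-\beta$ for every $p$ that satisfies (1) and $\mathcal K$.*

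*The running time, $n$ and $\|\tilde g\|$ are polynomial in $k$, $H$ and $\|g\|$. For the class (3), only inequalities with $|S|=2\alpha+1$ are needed in (ii).*

*Proof.* Put $K=(k+1)H$. Let $V$ consist of disjoint sets $P_0,Q_0,\dots,P_k,Q_k$ with $5K$ nodes each. Write $z_1,\dots,z_k$ for the variables of $g$, and put $z_0=1$.

The *nominal value* of $x_u$ is $z_i$ if $u\in P_i$, and $1-z_i$ if $u\in Q_i$. Each binary $z$ thus determines a *nominal point*, which has $n/2$ ones. For $i\ge1$ we identify $z_i$ with the variable of one fixed node of $P_i$. In this way, functions of $z$ become functions of $x$.

Call the following affine functions *relations*:

$$\Delta_{uv}=x_u+x_v-1\quad(u\in P_i,\ v\in Q_i,\ 0\le i\le k),\qquad \omega_o=1-x_o\quad(o\in P_0).$$

They vanish at all nominal points. Each $x_u$ differs from its nominal value by a signed sum of at most two relations.

We form a set $\mathcal G$ of slacks that vanish at all nominal points. It contains all the trivial slacks $x_ux_v$, $x_u(1-x_v)$ and $(1-x_u)(1-x_v)$ with this property. In addition, consider each relation $\Delta=\Delta_{uv}$ and each node $w\notin\{u,v\}$, and choose $o\in P_0\setminus\{u,v,w\}$. According as $\mathcal K$ is (3), (4) or (5), we put into $\mathcal G$ the left side of the first, second or third of the identities

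$$\binom{x_u+x_v+x_w-1}2=(1-x_u)(1-x_v)+\Delta x_w,$$

$$\binom{x_u+x_v-x_w}2=x_ux_v-\Delta x_w,$$

$$\binom{x_u+x_v+x_w-x_o}2=(1-x_u)(1-x_v)+\Delta x_w+\omega_ox_u-\omega_o(1-x_v)+\omega_ox_w .$$

By (7), this function is the slack of a member of $\mathcal K$. Let $\Pi$ be the sum of all members of $\mathcal G$, and define

$$\tilde g=g+1260K^2(\|g\|+1)\,\Pi .$$

Since $\Pi$ vanishes at the nominal points, (i) holds.

Now let $p$ satisfy (1) and $\mathcal K$, and put $\varepsilon=\Pi[p]$. Every member of $\mathcal G$ has its value at $p$ in $[0,\varepsilon]$. Besides the displayed identities, we have

$$\Delta_{uv}=x_ux_v-(1-x_u)(1-x_v),\qquad \Delta_{uv}x_u=\Delta_{uv}x_v=x_ux_v,$$

$$\omega_o=\omega_ox_w+\omega_o(1-x_w)\quad(w\ne o),\qquad \omega_ox_o=0 .$$

So each relation, and each product of a relation with a variable, is a signed sum of at most five members of $\mathcal G$. Consequently,

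$$|(Rh)[p]|\le5\varepsilon\|h\|\quad\text{for every relation }R\text{ and every affine function }h. \tag{10}$$

Next let $\ell=a_0+\sum_{i\ge1}a_iz_i$ have integer coefficients in $[-H,H]$. For each $i\ge1$, select $|a_i|$ nodes, from $P_i$ if $a_i>0$ and from $Q_i$ if $a_i<0$. This selects at most $K$ nodes. Their nominal values add up to $\ell+s$ for an integer $s$ with $|s|\le K$.

Add $2K-s$ nodes of $P_0$, and then enough nodes of $Q_0$ to obtain a set $S$ of size $4K+1$. The nominal value of $x(S)$ is $\ell+2K$. At most $3K$ nodes of $P_0$ have been used. We can therefore choose $S'\subseteq P_0\setminus S$ with $|S'|=2K$, and a node $o\in S'$. According to the class $\mathcal K$, let $\tilde\ell$ be

$$x(S)-2K,\qquad x(S)-x(S'),\qquad\text{or}\qquad x(S)-2Kx_o .$$

As $b\ge10K$, the function $\binom{\tilde\ell}2$ is the slack of a member of $\mathcal K$.

The nominal value of $\tilde\ell$ is $\ell$, and $\|\tilde\ell\|=6K+1$. Hence $\tilde\ell-\ell$ is a signed sum of at most $14K$ relations, and $\|\tilde\ell+\ell-1\|\le9K$. Applying (10) to

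$$\binom{\tilde\ell}2-\binom\ell2=\tfrac12(\tilde\ell-\ell)(\tilde\ell+\ell-1)$$

gives

$$\binom\ell2[p]\ge-315K^2\varepsilon. \tag{11}$$

Finally, let $g+\beta=\sum_\ell\lambda_\ell\binom\ell2$ be a certificate, with identically vanishing terms omitted. A nonzero quadratic function is nonzero on at least a quarter of the binary cube. So each $\binom\ell2$, being a nonnegative integer, has mean at least $\frac14$ on the cube. Taking means gives $\sum\lambda_\ell\le4(\|g\|+1)$. With (11),

$$g[p]+\beta\ge-1260K^2(\|g\|+1)\,\varepsilon,$$

which is (ii). □

*Proof of Theorem 4.2.* Apply Lemma 4.1 and then Lemma 4.2. With $C=\|\tilde g\|+1$, put

$$d_u=C-\tilde g_u,\qquad c_{uv}=C-\tilde g_{uv},\qquad \tau=\tilde g_0+C\binom{b+1}2 .$$

The weight of a point $p$ is $C(x(V)+y(V))+\tilde g_0-\tilde g[p]$. On $LP_b^n(\mathcal K)$, the inequalities (2) give $x(V)+y(V)\le\binom{b+1}2$, and Lemma 4.2(ii) gives $\tilde g[p]\ge-\beta$. So the weight is at most $\tau+\beta$. By Lemmas 4.1 and 4.2(i), a clique with exactly $b$ nodes attains this value. □

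### 4.3. The max-cut problem

Given a graph, take a variable $\delta_{uv}$ for every pair of nodes. The *odd clique bound* is the maximum of the sum of $\delta_e$ over the edges of the graph, subject to the following inequalities of Barahona and Mahjoub [1986]:

$$\delta_{uv}\le\delta_{uw}+\delta_{vw},\qquad\delta_{uv}+\delta_{uw}+\delta_{vw}\le2,$$

$$\sum_{\{u,v\}\subseteq S}\delta_{uv}\le\frac{|S|^2-1}4\qquad(|S|\text{ odd}).$$

**Corollary 4.2.** *$(SVP_3)$ reduces in polynomial time to computing the size of a maximum cut in simple unweighted graphs for which this size equals the odd clique bound.*

*Proof.* Construct $\tilde g$ as above for the class (3). Add a node $0$ to $V$, and substitute

$$x_u=\delta_{0u},\qquad y_{uv}=\tfrac12(\delta_{0u}+\delta_{0v}-\delta_{uv}).$$

Binary points correspond to cuts. The inequalities (1) become triangle inequalities, and (3) with $|S|=2\alpha+1$ becomes the odd clique inequality of $S$. Moreover, $-2\tilde g[p]=\gamma_0+\sum_e\gamma_e\delta_e$ with small integer coefficients.

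Join the ends of each pair $e$ by $\gamma_e$ paths of length three if $\gamma_e>0$, and by $|\gamma_e|$ paths of length two if $\gamma_e<0$. All interior nodes are new, and the graph has no other edges.

By the triangle inequalities, such a path of length three contributes at most $2+\delta_e$, and such a path of length two at most $2-\delta_e$. Every cut of $V\cup\{0\}$ extends to the interior nodes so that all these bounds are attained.

Put $\tau'=2\sum_e|\gamma_e|-\gamma_0$. The objective value of any feasible $\delta$ is at most $\tau'-2\tilde g[p]\le\tau'+2\beta$. By Lemmas 4.1 and 4.2(i), some cut has size $\tau'+2\beta$. □

**Remark 4.1.** In Theorems 4.1 and 4.2, both alternatives have short certificates. These are a violated inequality or a convex combination of cliques in the first theorem, and a heavy clique or a basic dual solution in the second. Neither distinguishing problem can therefore be NP-hard under many-one reductions, unless NP = coNP. See Pudlák [2003] for the corresponding view of the theta function.

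**Remark 4.2.** Corollary 4.2 does not extend to hardness of approximation within a constant factor. Fix $k\ge3$, and consider the semidefinite max-cut relaxation with the triangle inequalities and the odd clique inequalities on at most $k$ nodes. Let $X=(1-2\delta_{uv})$, with unit diagonal, be feasible. Then $X'=(1-\frac1k)X+\frac1kI$ satisfies the triangle inequalities and $\mathbf 1_S^TX'\mathbf 1_S\ge1$ for every odd $S$. The latter follows from convexity if $|S|\le k$, and from $X\succeq0$ otherwise. So this relaxation exceeds the odd clique bound by a factor of at most $k/(k-1)$.

**Remark 4.3.** Our reductions use inequalities whose parameters grow with $n$. They leave open the subclass of (3) with $\alpha=1$ and the subclass of (4) with $|S|=1$.

## 5. Lagrangian relaxation and tree inequalities

We recall the relaxation of Hunting *et al.* [2001, Section 4]. Each edge is replaced by two opposite arcs. A *Lagrangian solution* $(x,\vec y)$ selects $s\le b$ nodes and, at each selected node, exactly $s-1$ outgoing arcs. The constraints $\vec y_{ij}=\vec y_{ji}$ and $x_i+x_j-\vec y_{ij}\le1$ are dualized, and the remaining problem is solved by a greedy algorithm.

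Let $Y$ be the set of points $(x,y)$ that satisfy (1) and for which $(x,\vec y)$, with $\vec y_{ij}=\vec y_{ji}=y_{ij}$, is a convex combination of Lagrangian solutions. Then $CP_b^n\subseteq Y$, and $Y$ satisfies (2). By Lagrangian duality (Geoffrion [1974]), the best Lagrangian bound for the weights $\gamma=(d,c)$ is $\max_{p\in Y}\gamma^Tp$.

The violated tree exhibited in Proposition 4.1 of Hunting *et al.* is a star. Its inequality follows from (1) and (2), so it cannot lower this bound. Nevertheless, the strength of the entire class is within reach.

**Theorem 5.1.** *Let $1\le b\le n-1$. One can construct in polynomial time a linear extended formulation of a polytope $Y^*$ such that $CP_b^n\subseteq Y^*\subseteq Y$ and all tree inequalities are valid for $Y^*$. Moreover, $\max_{p\in Y^*}\gamma^Tp$ is the minimum of a convex function of polynomially many multipliers, which is evaluated by polynomially many runs of the greedy algorithm.*

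The construction is that of Fiorini *et al.* [2017], who strengthen a relaxation along a Boolean formula (see also Bazzi *et al.* [2016]). We add only the observation that it captures the tree inequalities and preserves the Lagrangian subproblem.

*Proof.* The sorting networks of Ajtai *et al.* [1983] have depth $O(\log n)$ and are constructible in polynomial time. Unfolding one output gives a formula $F$ of polynomial size, built from variables $\xi_1,\dots,\xi_n$ with binary $\wedge$ and $\vee$, that is true exactly when at least $n-b$ variables are true. We evaluate formulas at a set $C\subseteq V$ by making $\xi_v$ true if and only if $v\notin C$. So $F$ is true at $C$ if and only if $|C|\le b$.

For the subformulas of $F$, define

$$Y(\xi_v)=\{p\in Y: x_v=0\},$$

$$Y(G\wedge G')=Y(G)\cap Y(G'),\qquad Y(G\vee G')=\operatorname{conv}\big(Y(G)\cup Y(G')\big).$$

All these polytopes lie in $Y$ and contain the origin. Put $Y^*=Y(F)$. By induction, $Y(G)$ contains the incidence vector of each clique $C$ with $|C|\le b$ at which $G$ is true. Hence $CP_b^n\subseteq Y^*$.

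Let $T$ be a tree with $b+1$ nodes. We claim that (6) is valid for $Y(G)$ whenever $G$ is false at $V(T)$. If $G=\xi_v$, then $v\in V(T)$. Root $T$ at $v$, and add the inequalities $y_{ij}\le x_i$ for all edges of $T$, where $i$ is the parent of $j$. This gives

$$\sum_{e\in E(T)}y_e\le\sum_{i\in V(T)}(\deg_T(i)-1)x_i+x_v ,$$

and $x_v=0$ on $Y(\xi_v)$. If a conjunction is false, one of its parts is false, so (6) holds on the intersection. If a disjunction is false, both parts are false, so (6) holds on the convex hull. This proves the claim. As $F$ is false at $V(T)$, the inequality is valid for $Y^*$.

For fixed $s\ge1$, the convex hull of the Lagrangian solutions with $s$ nodes is described by

$$x(V)=s,\qquad 0\le\vec y_{ij}\le x_i\le1,\qquad\sum_{j\ne i}\vec y_{ij}=(s-1)x_i .$$

Indeed, given such a point, one can draw $s$ nodes with marginals $x_i$ and then, at each chosen node $i$, draw $s-1$ arcs with marginals $\vec y_{ij}/x_i$. The formulation of Balas [1998] for the convex hull of a union now gives a compact description of $Y$. Applying it at each $\vee$, and combining the two systems at each $\wedge$, describes $Y^*$ in polynomial size.

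Finally, we define functions $\Psi_G(\gamma)$ of the weights and of multipliers. At a leaf $\xi_v$, let $\Psi$ be the Lagrangian function with its own multipliers and with the selection of node $v$ forbidden. The greedy algorithm evaluates it by skipping $v$. With a new multiplier vector $\lambda$ at each conjunction, put

$$\Psi_{G\vee G'}(\gamma)=\max\{\Psi_G(\gamma),\Psi_{G'}(\gamma)\},\qquad \Psi_{G\wedge G'}(\gamma)=\Psi_G(\lambda)+\Psi_{G'}(\gamma-\lambda).$$

These functions are jointly convex in the weights and multipliers. We claim that the minimum of $\Psi_G(\gamma)$ over the multipliers is $\max_{p\in Y(G)}\gamma^Tp$. At a leaf this is Lagrangian duality, because $x_v=0$ defines a face of the convex hull of the Lagrangian solutions. At a disjunction it holds because the two parts have separate multipliers. At a conjunction it is linear programming duality for the intersection of two polytopes with a common point. Taking $G=F$ completes the proof. □

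The polynomial in Theorem 5.1 has high degree, and we make no claim about practical running times.
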